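# The Maximum Number of Break Points in the Gradient Projection Line Search with One Linear Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An exact line search in the gradient projection method follows the projection of a ray that starts at a feasible point. Suppose the constraints are bounds on $n\ge2$ variables and one linear equation with nonzero coefficients. We show that this path has at most $(n-1)^2$ break points, and that this number is attained for suitable bounds. For the graph partitioning constraints $\mathbf 0\le\mathbf x\le\mathbf 1$, $\mathbf 1^\top\mathbf x=m$, with $m$ an integer and $0<m<n$, the maximum is exactly $2m(n-m)-n+1$. Without any nondegeneracy assumption, all break points and active set changes can be computed in $O(n^2)$ arithmetic operations, and in $O(m(n-m)\log n)$ operations for graph partitioning. With a fixed number $r$ of equations, the maximum has order $n^{r+1}$; if the starting point may be infeasible, it is asymptotic to $(2n)^{r+1}/(r+1)!$.

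**Mathematics Subject Classifications.** 90C52, 90C31, 65K05, 65Y20.

**Key words.** bound constraints, break points, gradient projection, graph partitioning, line search.

## 1. Introduction

Let a differentiable function $f$ be minimized over the set

$$\mathcal K=\{\mathbf x\in\mathbb R^n:\ \mathbf l\le\mathbf x\le\mathbf u,\ \mathbf a^\top\mathbf x=b\},\tag{1}$$

where $n\ge2$, the bounds $l_i<u_i$ are finite, and $\mathbf a>\mathbf 0$. A negative coefficient can be made positive by reflecting its variable. If $P$ is the Euclidean projection onto $\mathcal K$, then a gradient projection step with exact line search minimizes $f$ along the path

$$\mathbf x(\alpha)=P(\mathbf y+\alpha\mathbf d),\qquad \alpha\ge0,\quad \mathbf y\in\mathcal K,\tag{2}$$

where $\mathbf d$ is the negative gradient at $\mathbf y$. The path is piecewise affine. A *break point* is a value $\alpha>0$ at which its derivative jumps. The continuous formulation of graph partitioning [7] leads to the special case

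$$\mathcal K_{n,m}=\{\mathbf x\in\mathbb R^n:\ \mathbf 0\le\mathbf x\le\mathbf 1,\ \mathbf 1^\top\mathbf x=m\},\qquad m\in\{1,\dots,n-1\}.$$

For unit bounds, Hager and Park [8] prove that there are finitely many break points. Their main result [8, Theorem 2] gives an iteration that finds the active set to the right of one break point. They do not estimate the number of transitions or the total work. A single point of the path can be found in $O(n)$ operations [2].

Linear bounds on the number of break points are known for the weighted 1-norm ball [13], the simplex and the cube [6], and acute polyhedra [1]. Gupta, Mortagy and Pokutta [6] trace the path on the simplex in $O(n^2\log n)$ operations, and ask for broader classes of polytopes with few break points.

The closest work is that of Dubiner, Gavish and Singer [3] on entropy maximization. Their path equation has the form of the multiplier equation for (2) when $\mathbf y$ is the center of the box. They obtain at most $n^2$ segments by counting the cells of a line arrangement and using its central symmetry, and they give an $O(n^2\log n)$ algorithm. We use the same arrangement. Counting cells gives an $O(n^2)$ bound for every $\mathbf y$, so the quadratic order of the upper bound is not new. It does not give the maximum, since without symmetry about $3n^2/2$ cells can lie in the half-plane $\alpha>0$.

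In this paper we determine the maximum exactly. It is $(n-1)^2$ over the sets (1), and $2m(n-m)-n+1$ for $\mathcal K_{n,m}$ (Theorem 1). The upper bounds come from assigning each arrival of a variable at a bound to a distinct vertex of the arrangement.

We then compute all the active set transitions in $O(n^2)$ operations, which is optimal in the worst case (Theorem 2). For $\mathcal K_{n,m}$ the work is $O(m(n-m)\log n)$, which is $O(n\log n)$ for the simplex. By comparison, a direct implementation of [8] tests every index at every break point, and needs order $n^3$ operations on our examples for graph bisection. The Appendix treats several equations.

## 2. The Multiplier Plane

We assume that $\mathcal K$ is not a single point, so $\mathbf a^\top\mathbf l<b<\mathbf a^\top\mathbf u$. Let mid denote the median of three numbers, and define

$$X_i(\alpha,\lambda)=\operatorname{mid}(l_i,\ y_i+\alpha d_i-a_i\lambda,\ u_i),\qquad G(\alpha,\lambda)=\mathbf a^\top\mathbf X(\alpha,\lambda)-b.$$

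The function $G$ is continuous, bounded, and nonincreasing in $\lambda$. By the optimality conditions for the projection, $\mathbf x(\alpha)=\mathbf X(\alpha,\lambda)$ for every root $\lambda$ of $G(\alpha,\cdot)$.

Put $c_i=d_i/a_i$ and $w_i=a_i^2$. Index $i$ has an *upper line* and a *lower line* in the $(\alpha,\lambda)$ plane:

$$U_i(\alpha)=c_i\alpha-(u_i-y_i)/a_i,\qquad L_i(\alpha)=c_i\alpha+(y_i-l_i)/a_i.$$

The names refer to the bounds; note that $U_i<L_i$. With $t_+=\max(t,0)$, we have

$$G(\alpha,\lambda)=\mathbf a^\top\mathbf l-b+\sum_iw_i(L_i(\alpha)-\lambda)_+-\sum_iw_i(U_i(\alpha)-\lambda)_+.\tag{3}$$

Consequently:

**(C)** Along any line, $G$ is concave between crossings with lower lines, and convex between crossings with upper lines.

Let $\lambda(\alpha)$ be the smallest root of $G(\alpha,\cdot)$. Then

$$G(\alpha,\lambda)\le0\iff\lambda\ge\lambda(\alpha),\tag{4}$$

$$x_i(\alpha)=u_i\iff\lambda(\alpha)\le U_i(\alpha),\qquad x_i(\alpha)=l_i\iff\lambda(\alpha)\ge L_i(\alpha).\tag{5}$$

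Since $G$ is nonincreasing along lines of slope $\max c_i$ and nondecreasing along lines of slope $\min c_i$, (4) shows that $\lambda(\cdot)$ is Lipschitz continuous. Its epigraph is a finite union of polyhedra, so it is piecewise affine. We refer to its graph as *the graph*.

The *state* of an index is upper, lower, or free, according as $x_i=u_i$, $x_i=l_i$, or neither. The states are constant on any open interval where $\mathbf x$ is affine. If some index is free at $\alpha$, then $\lambda(\alpha)$ is the only root. A *corner* is a vertex of the box $[\mathbf l,\mathbf u]$.

We call the data *generic* if $\mathbf l<\mathbf y<\mathbf u$ and the following hold:

- **(G1)** $\sum_{k\in\mathcal F}w_k(c_k-c_i)\ne0$ for every nonempty index set $\mathcal F$ and every $i\notin\mathcal F$. In particular, the $c_i$ are distinct.
- **(G2)** No point with $\alpha>0$ lies on three of the $2n$ lines.
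- **(G3)** If a point with $\alpha>0$ and $G=0$ lies on two of the lines, then $\mathbf X$ is a corner there.

**LEMMA 1.** *(a) If $\mathbf l<\mathbf y<\mathbf u$, then the data are generic for almost every $\mathbf d$.*

*(b) Let $(\mathbf y^\nu,\mathbf d^\nu)\to(\mathbf y,\mathbf d)$, with $\mathbf l<\mathbf y^\nu<\mathbf u$ and $b^\nu=\mathbf a^\top\mathbf y^\nu$. For large $\nu$, the path $\mathbf x^\nu$ has at least as many break points as $\mathbf x$. Moreover, $\lambda^\nu(\alpha)\to\lambda(\alpha)$ whenever $\mathbf x(\alpha)$ is not a corner.*

*Proof.* Condition (G1) excludes finitely many hyperplanes. When it holds, two lines that meet belong to different indices $i,j$, and their common point depends on $\mathbf d$ only through $d_i,d_j$. Suppose that this point has $\alpha>0$. A line of a third index $k$ passes through it for only one value of $d_k$. Likewise, if the states at the point are prescribed and some index $k$ is free, then $k\ne i,j$, and $G=0$ determines $d_k$ from the other components. There are finitely many cases, so (a) follows from Fubini's theorem.

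For fixed $\alpha$, the roots $\lambda^\nu(\alpha)$ lie between $\min_iU_i^\nu(\alpha)$ and $\max_iL_i^\nu(\alpha)$, so they are bounded. Every cluster point is a root of $G(\alpha,\cdot)$. This proves the last assertion, and shows that $\mathbf x^\nu\to\mathbf x$ pointwise. Surround the break points of $\mathbf x$ by disjoint open intervals. A pointwise limit of affine functions is affine, so for large $\nu$ each interval contains a break point of $\mathbf x^\nu$. □

For generic data, let $\omega\in(0,\infty]$ be the first $\alpha$ at which $\mathbf x(\alpha)$ is a corner. An *entry* is the passage of a free index to a bound, and a *release* is the reverse. Let $E$ be the number of entries in $(0,\omega)$, and let $N$ be the total number of break points. For a line $H$, write $g_H(\alpha)=G(\alpha,H(\alpha))$.

**LEMMA 2.** *Suppose the data are generic. At each break point $\beta<\omega$, the graph crosses exactly one line $H$, we have $g_H(\beta)=0\ne g_H'(\beta)$, and exactly one entry or release occurs. Moreover,*

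$$N=2E-n+1\quad\text{if }\mathcal K\text{ contains no corner},\tag{6}$$

$$N=2E-n+3\quad\text{if }\mathcal K=\mathcal K_{n,m}.\tag{7}$$

*Proof.* For $\alpha<\omega$ the root is unique, so $g_H(\alpha)$ has the sign of $\lambda(\alpha)-H(\alpha)$. Where the graph meets no line, $G$ and $\mathbf X$ are locally affine and $\partial G/\partial\lambda<0$, so $\mathbf x$ is locally affine.

Suppose the graph meets a line $H$ of index $i$ at $\beta\in(0,\omega)$. By (G3), it meets no other line there. If $\mathcal F\neq\emptyset$ is the set of free indices at $\beta$, then

$$g_H'(\beta)=\sum_{k\in\mathcal F}w_k(c_k-c_i)\ne0.$$

Hence the graph crosses $H$, and only index $i$ changes state.

All indices are free at $\alpha=0$. Since the slopes $c_i$ are distinct, the intervals $(U_i(\alpha),L_i(\alpha))$ are disjoint for large $\alpha$, and then at most one index is free. If $\mathcal K$ contains no corner, then $\omega=\infty$ and exactly $n-1$ indices end at a bound. There are $E-(n-1)$ releases, which gives (6).

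A point of $\mathcal K_{n,m}$ cannot have exactly one free index, so in this case $\omega<\infty$. Every index that is free just before $\omega$ has a line through $(\omega,\lambda(\omega))$. By (G2), there are exactly two such indices. Thus there are $E-(n-2)$ releases before $\omega$, and $\omega$ is itself a break point.

It is also the last one, as in [8, Lemma A2]. Indeed, if $x_i(\omega)=1$ and $x_j(\omega)=0$, then $U_i-L_j$ is negative at $0$ and nonnegative at $\omega$, so it is positive afterwards. For each $\alpha>\omega$ there is therefore a $\lambda$ with $\mathbf X(\alpha,\lambda)=\mathbf x(\omega)$. This gives (7). □

## 3. The Number of Break Points

**THEOREM 1.** *Let $n\ge2$.*

*(a) For every set (1), every $\mathbf y\in\mathcal K$, and every $\mathbf d$, the path (2) has at most $(n-1)^2$ break points. Equality holds for some $\mathbf l,\mathbf u,b,\mathbf y,\mathbf d$ with $\mathbf a=\mathbf 1$.*

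*(b) For $1\le m\le n-1$, the maximum number of break points over all $\mathbf y\in\mathcal K_{n,m}$ and $\mathbf d\in\mathbb R^n$ is $2m(n-m)-n+1$.*

The upper bounds are proved in this section, and the examples are given in Section 4.

A *mixed crossing* is a point with $\alpha>0$ where an upper line meets a lower line. For generic data, $U_i(0)<0<L_j(0)$. Hence $U_i$ and $L_j$ form a mixed crossing if and only if $c_i>c_j$, and there are exactly $\binom n2$ mixed crossings.

**LEMMA 3.** *For generic data, $E\le\binom n2$. If $\mathcal K=\mathcal K_{n,m}$, then $E\le m(n-m)-1$.*

*Proof.* Suppose index $i$ enters its upper bound at $\beta<\omega$, and put $g=g_{U_i}$. By Lemma 2, $g(\beta)=0$ and $g'(\beta)<0$. Since $g$ is bounded, it cannot be concave on $[\beta,\infty)$. By (C), the line $U_i$ crosses a lower line after $\beta$. Let the first such crossing occur at $\gamma$. Concavity on $[\beta,\gamma]$ gives

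$$g_{U_i}<0\quad\text{on }(\beta,\gamma].$$

We assign the entry to this mixed crossing.

If $j$ enters its lower bound at $\beta$, then $g_{L_j}'(\beta)>0$. The same argument, with convexity, gives a first crossing of $L_j$ with an upper line at some $\gamma>\beta$, and

$$g_{L_j}>0\quad\text{on }(\beta,\gamma].$$

We assign the entry to that crossing.

An entry can be recovered from its crossing. The sign of $G$ at the crossing determines which of the two lines $H$ was followed, and $\beta$ is the last zero of $g_H$ before $\gamma$. The assignment is therefore one-to-one, and $E\le\binom n2$.

For the second assertion, say that a mixed crossing has *rank* $(p,q)$ if exactly $p$ upper lines pass through or above it and exactly $q$ lower lines pass through or below it. At such a crossing, the $p$th highest upper line and the $q$th lowest lower line both have the height of the crossing.

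Different mixed crossings have different ranks. To see this, let a crossing of rank $(p,q)$ occur at $\gamma$. Each of its $p$ upper lines is below each of its $q$ lower lines at $0$, and is not below it at $\gamma$. It is therefore strictly above it for all $\alpha>\gamma$. Hence the $p$th highest upper line is strictly above the $q$th lowest lower line for $\alpha>\gamma$, and rank $(p,q)$ cannot occur again.

Now let $\mathcal K=\mathcal K_{n,m}$, and consider the crossing assigned to an upper entry of $i$ at $\beta$. There $\mathbf 1^\top\mathbf X<m$ and $p$ components of $\mathbf X$ equal one, so $p\le m-1$. The line $U_i$ crosses no lower line in $(\beta,\gamma)$ and exactly one at $\gamma$. Hence $q-1$ is the number of zero components of $\mathbf x(\beta)$. Since $\mathbf x(\beta)$ is feasible and is not a corner, this number is at most $n-m-1$. Thus

$$p\le m-1,\qquad q\le n-m.$$

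For a lower entry, $\mathbf 1^\top\mathbf X>m$ at the crossing, so $q\le n-m-1$. Also, $p-1$ is the number of unit components of $\mathbf x(\beta)$, so $p\le m$.

In both cases the rank belongs to $\{1,\dots,m\}\times\{1,\dots,n-m\}$ and differs from $(m,n-m)$. There are $m(n-m)-1$ such ranks. □

We now prove the upper bounds in Theorem 1. For (a), approximate $\mathbf y$ by interior points $\mathbf y^\nu$ of the box such that $\mathbf a^\top\mathbf y^\nu\ne\mathbf a^\top\mathbf v$ for every corner $\mathbf v$. For (b), move $\mathbf y$ slightly toward $(m/n)\mathbf 1$. By Lemma 1, we may then assume that the data are generic, and in (a) that $\mathcal K$ contains no corner. Lemmas 2 and 3 give, respectively,

$$N\le n(n-1)-n+1=(n-1)^2,$$

$$N\le2\bigl(m(n-m)-1\bigr)-n+3=2m(n-m)-n+1.$$

## 4. Paths That Attain the Bounds

In the examples, the variables first reach their bounds at widely separated values of $\alpha$. Each new arrival can reverse the motion of all the earlier variables. Separation of scales is also the basis of the long Lasso paths of Mairal and Yu [10]. The next lemma supplies the direction $\mathbf d$.

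**LEMMA 4.** *Let $0\le s<n$ and $\sigma_1,\dots,\sigma_s\in\{-1,1\}$. For $i\le s$, let $P_i$ be the projection of $\mathbb R$ onto either $\{0\}$ or $\{t:\sigma_it\le0\}$. There exist $\mathbf d\in\mathbb R^n$ and $\mu_1,\dots,\mu_s$ such that, for $1\le k\le s$,*

$$\sigma_k(d_i-\mu_k)>0\quad\text{for all }i\le k,\tag{8}$$

*and $\mu_k$ is the root of the strictly decreasing function*

$$F_k(\mu)=\sum_{i\le k}P_i(d_i-\mu)+\sum_{i>k}(d_i-\mu).$$

*Proof.* The function $\pi_i(t)=t-P_i(t)$ is 1-Lipschitz, and $\pi_i(t)=t$ when $\sigma_it>0$. Put

$$h_k(\mu)=n\mu+\sum_{i\le k}\pi_i(d_i-\mu).$$

This function involves only $d_1,\dots,d_k$, and it is strictly increasing because $k<n$.

Start with the root $\mu_0=0$ of $h_0$. Given $d_1,\dots,d_{k-1}$ and the root $\mu_{k-1}$ of $h_{k-1}$, choose $\mu_k$ so that $\sigma_k(\mu_{k-1}-\mu_k)>0$ and (8) holds for $i<k$. Set

$$d_k=\mu_k-h_{k-1}(\mu_k).$$

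By the monotonicity of $h_{k-1}$, (8) also holds for $i=k$. Hence $\pi_k(d_k-\mu_k)=d_k-\mu_k$, and $h_k(\mu_k)=0$. Finally, choose $d_{s+1},\dots,d_n$ so that $\mathbf 1^\top\mathbf d=0$. Then $F_k=-h_k$. □

We now complete the proof of Theorem 1. Take $\mathbf a=\mathbf 1$, and for small $\epsilon>0$ put

$$\rho_i=\epsilon^{2(n-i)},\qquad\alpha_k=\epsilon^{2(n-k)-1}\quad(1\le k\le s).$$

As $\epsilon\to0$, each $\alpha_k$ tends to $0$, while $\rho_i/\alpha_k$ tends to $0$ for $i\le k$ and to $\infty$ for $i>k$. In both examples below, it follows that

$$\frac{G(\alpha_k,\alpha_k\mu)}{\alpha_k}=\sum_i\operatorname{mid}\Bigl(\frac{l_i-y_i}{\alpha_k},\ d_i-\mu,\ \frac{u_i-y_i}{\alpha_k}\Bigr)\longrightarrow F_k(\mu).$$

Hence $\lambda(\alpha_k)/\alpha_k\to\mu_k$. The ratios $U_i(\alpha_k)/\alpha_k$ and $L_i(\alpha_k)/\alpha_k$ tend to $d_i$ or to $\pm\infty$, and a finite limit occurs only for $i\le k$. For small $\epsilon$, (8) therefore determines all the states at $\alpha_k$. The indices $i>k$ are free, and $(\alpha_k,\lambda(\alpha_k))$ lies on none of the lines. By Lemma 1, these states persist under small perturbations of $\mathbf y$ and $\mathbf d$.

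*Example for (a).* Apply Lemma 4 with $s=n-1$, $\sigma_k=(-1)^k$, and $P_i=0$. Take $\mathbf y=\mathbf 0$, $b=0$, and $u_i=-l_i=\rho_i$ for all $i$. At $\alpha_k$, the indices $1,\dots,k$ are all at their upper bounds if $k$ is even, and all at their lower bounds if $k$ is odd.

Perturb the data so that they are generic and $\mathcal K$ contains no corner. Index $i$ makes at least $n-i$ entries, so $E\ge\binom n2$. By (6), $N\ge(n-1)^2$.

*Example for (b).* By the reflection $\mathbf x\mapsto\mathbf 1-\mathbf x$, we may assume that $m\le n-m$. Put $p=m-1$, $q=n-m-1$, and $s=p+q=n-2$. Let the first $q-p$ signs be $-1$, and follow them by $p$ copies of the pair $(1,-1)$. Apply Lemma 4 with each $P_i$ the projection onto $\{t:\sigma_it\le0\}$. For $i\le s$, set

$$y_i=\begin{cases}1-\rho_i&\text{if }\sigma_i=1,\\ \rho_i&\text{if }\sigma_i=-1.\end{cases}$$

Choose $y_{n-1}=y_n$ so that $\mathbf 1^\top\mathbf y=m$. These two components tend to $1/2$, so $\mathbf 0<\mathbf y<\mathbf 1$ for small $\epsilon$. At $\alpha_k$, the indices at a bound are exactly those $i\le k$ with $\sigma_i=\sigma_k$.

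Perturb $\mathbf d$ so that the data are generic. Every $\alpha_k$ precedes $\omega$, since $\mathbf x(\alpha_k)$ is not a corner and the path is constant after $\omega$. The first $q-p$ signs each require one entry. The $j$th pair of signs requires $j$ upper entries and then $q-p+j$ lower entries. After the last sign, $q$ indices are at a bound. Just before $\omega$ there are $n-2=p+q$ such indices, so at least $p$ more entries occur. Thus

$$E\ge(q-p)+\sum_{j=1}^p(q-p+2j)+p=pq+p+q=m(n-m)-1.$$

By (7), $N\ge2m(n-m)-n+1$. Theorem 1 is proved. □

## 5. Computing the Active Set Transitions

The data in this section need not be generic. Work is measured in arithmetic operations and comparisons. As in [8], $\mathcal U^+(\beta)$ and $\mathcal L^+(\beta)$ denote the sets of indices at their upper and lower bounds just to the right of $\beta$.

By *computing the path* we mean producing an increasing list of *stops* that contains $0$ and all the break points, with $\lambda(\cdot)$ affine between stops and after the last one. For each stop we report $\lambda$, its right slope, and the changes in $\mathcal U^+$ and $\mathcal L^+$.

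Let $\kappa\ge1$ be an integer such that no point of $\mathcal K$ has more than $\kappa$ components at their upper bounds. One can always take $\kappa=n$. For $\mathcal K_{n,m}$, after a reflection if necessary, one can take $\kappa=\min(m,n-m)$.

**THEOREM 2.** *The path (2) can be computed in $O(\kappa n\log n)$ operations, and also in $O(n^2)$ operations. There are $O(\kappa n)$ stops, and each index changes state $O(\kappa)$ times.*

The dependence on $\kappa$ comes from the following lemma.

**LEMMA 5.** *For every affine function $H$, the sign of $H(\alpha)-\lambda(\alpha)$ is locally constant on $(0,\infty)$ except at no more than $8\kappa+4$ points.*

*Proof.* Let $S_H=\{\alpha\ge0:\lambda(\alpha)\le H(\alpha)\}$. By (4), this is the set where $g_H\le0$. By (5), at most $\kappa$ upper lines lie on or above $H$ at any point of $S_H$.

Take $\alpha_1<\alpha_2$ in $S_H$. An upper line that crosses $H$ between these points lies above $H$ at one of them, so there are at most $2\kappa$ such lines. By (C), $[\alpha_1,\alpha_2]$ splits into at most $2\kappa+1$ intervals on which $g_H$ is convex. It follows that $S_H$ has at most $2\kappa+1$ connected components.

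The set where $\lambda<H$ is the increasing union of the sets $S_{H-1/k}$, so it also has at most $2\kappa+1$ components. The sign is locally constant away from the endpoints of the components of these two sets. □

We now prove Theorem 2.

*The transition at a stop.* Merge coincident lines, keeping a list of the bounds that each line represents. Let $c_H$ be the slope of a merged line $H$, and let $W_H$ be the sum of its signed coefficients in (3). At a stop $\beta$, let $\mathcal A$, $\mathcal B$, and $\mathcal Z$ be the sets of lines that pass above, below, and through $(\beta,\lambda(\beta))$. Define

$$\phi(s)=\sum_{H\in\mathcal A}W_H(c_H-s)+\sum_{H\in\mathcal Z}W_H(c_H-s)_+.\tag{9}$$

For fixed $s$ and small $h>0$, (3) gives $G(\beta+h,\lambda(\beta)+sh)=h\phi(s)$. Hence $\phi$ is nonincreasing, and by (4) the right slope of the graph is

$$s^*=\min\{s:\phi(s)\le0\}.\tag{10}$$

We maintain the sums of $W_H$ and $W_Hc_H$ over $\mathcal A$. Once $\mathcal Z$ is sorted by slope, (10) can then be evaluated in $O(1+|\mathcal Z|)$ operations.

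Move the lines of $\mathcal Z$ with $c_H>s^*$ into $\mathcal A$, and those with $c_H<s^*$ into $\mathcal B$. At most one line remains in $\mathcal Z$. By (5),

$$\mathcal U^+(\beta)=\{i:U_i\notin\mathcal B\},\qquad\mathcal L^+(\beta)=\{i:L_i\notin\mathcal A\}.\tag{11}$$

The next stop is the first $\alpha>\beta$ at which the ray from $(\beta,\lambda(\beta))$ with slope $s^*$ meets a line of $\mathcal A\cup\mathcal B$. If there is none, we terminate. The graph follows the ray up to the next stop, or forever if there is none. Indeed, if it does so up to some intermediate point, then the function (9) formed there agrees near $s^*$ with the one formed at $\beta$, and (10) again gives $s^*$.

*The number of updates.* At a stop $\beta>0$, at most one line of $\mathcal Z$ contains the graph just before $\beta$, and at least one does not. For each line that does not, $\beta$ is an exceptional point in Lemma 5. Summing over the stops gives

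$$\sum(1+|\mathcal Z|)=O(\kappa n).\tag{12}$$

Lemma 5 and (5) also show that each index changes state $O(\kappa)$ times. We read the list attached to a line only when its class after the transition differs from its class after the preceding transition. Reporting the changes in (11) therefore costs $O(\kappa n)$ in total.

*Finding the next stop.* We use dynamic convex hulls, as Edelsbrunner and Welzl [5] do for levels in an arrangement. The structure of Jacob and Brodal [9] maintains $O(n)$ planar points under insertions and deletions in amortized time $O(\log n)$. It finds the tangents to their hull through an exterior point in time $O(\log n)$.

Represent the line $c\alpha+e$ by the point $(c,e)$, and keep one structure for $\mathcal A$ and one for $\mathcal B$. Let the current ray lie on $s^*\alpha+e^*$. The lines of $\mathcal A$ are strictly above it just after $\beta$, so the vectors $(c-s^*,e-e^*)$ lie in an open half-plane bounded by a line through the origin. Hence $(s^*,e^*)$ is outside the hull, and each of these vectors is a nonnegative combination of the vectors to the two tangent points. If the ray meets a line of $\mathcal A$, the earliest meeting is therefore attained by one of the two corresponding lines. The same holds for $\mathcal B$.

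Deleting a line that attains the earliest meeting and repeating the query extracts all the lines through the next stop, at amortized cost $O(\log n)$ each. Merging the lines and finding $\lambda(0)$ take $O(n\log n)$ operations by sorting. By (12), the total is $O(\kappa n\log n)$.

For the bound $O(n^2)$, construct instead the arrangement of the lines, with its incidences and the cyclic order at each vertex. This takes $O(n^2)$ operations [4]. The sets $\mathcal Z$ are then available in order of slope. The next stop is either the end of the current edge or is found by scanning the boundary of the cell being entered.

Each open cell is entered at most once. If $G$ is constant on the cell, the cell contains no smallest root. Otherwise $G$ is affine there with $\partial G/\partial\lambda<0$, and the graph meets the cell in a convex set. The cell boundaries have total size $O(n^2)$. Together with (12) for $\kappa=n$, this completes the proof. □

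**COROLLARY 1.** *If $f(\mathbf x)=\frac12\mathbf x^\top\mathbf Q\mathbf x+\mathbf q^\top\mathbf x$, where $\mathbf Q$ is symmetric and is given by its $z$ nonzero entries, then a global minimizer of $f$ along (2) can be found in $O(\kappa(n\log n+z))$ operations.*

*Proof.* Between stops, $\mathbf x(\alpha)=\mathbf V(1,\alpha,\lambda(\alpha))^\top$, where row $i$ of $\mathbf V$ is $(l_i,0,0)$, $(u_i,0,0)$, or $(y_i,d_i,-a_i)$, according to the state of $i$. Maintain the $3\times3$ matrix $\mathbf V^\top\mathbf Q\mathbf V$ and the vector $\mathbf V^\top\mathbf q$. From these, $f$ can be minimized on each piece in $O(1)$ operations. The last piece is constant because $\mathcal K$ is bounded. Changing row $i$ of $\mathbf V$ costs $O(1+z_i)$, where $z_i$ is the number of nonzeros in row $i$ of $\mathbf Q$, and this happens $O(\kappa)$ times. □

## 6. Conclusions

The path is computed by the following steps.

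1. Merge coincident lines, find $\lambda(0)$, and form $\mathcal A,\mathcal B,\mathcal Z$ at $\beta=0$.
2. Compute the slope (10), redistribute $\mathcal Z$, and report the changes in (11).
3. If the new ray meets no line of $\mathcal A\cup\mathcal B$, terminate. Otherwise advance to the first meeting, move all lines through that point into $\mathcal Z$, and return to step 2.

By Theorem 1, the bound $O(n^2)$ is optimal in the worst case, and the bound for $\mathcal K_{n,m}$ is optimal up to a factor $O(\log n)$ for every $m$. For a graph with $e$ edges, Corollary 1 performs the exact line search for the partitioning problem in $O(\min(m,n-m)(n\log n+e))$ operations.

The example in Theorem 1(a) uses bounds of unequal widths. For the unit cube with arbitrary $\mathbf a$ and $b$, the theorem places the maximum between $\lfloor n^2/2\rfloor-n+1$ and $(n-1)^2$; we do not determine it. For two or more equations and a feasible starting point, the Appendix gives the order of the maximum but not its leading constant.

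## 7. Appendix: Several Linear Equations

Let $\mathcal K=\{\mathbf x:\mathbf l\le\mathbf x\le\mathbf u,\ \mathbf A\mathbf x=\mathbf b\}$ be nonempty, where $\mathbf A$ is $r\times n$ and $1\le r<n$. For $(\alpha,\boldsymbol\lambda)\in\mathbb R^{r+1}$, put

$$\psi_i=y_i+\alpha d_i-(\mathbf A^\top\boldsymbol\lambda)_i,\qquad X_i=\operatorname{mid}(l_i,\psi_i,u_i).$$

For each $\alpha$, the equation $\mathbf A\mathbf X=\mathbf b$ has a solution $\boldsymbol\lambda$, and every solution gives $\mathbf X=P(\mathbf y+\alpha\mathbf d)$.

**THEOREM 3.** *(a) For all $\mathbf y,\mathbf d\in\mathbb R^n$, there are fewer than $\sum_{i=0}^{r+1}2^i\binom ni$ break points.*

*(b) There are examples with $\mathbf l=\mathbf 0$, $\mathbf u=\mathbf 1$, and $\mathbf y\in\mathcal K$ that have at least $\lfloor n/(r+1)\rfloor^{r+1}-1$ break points.*

*(c) Let $r$ be fixed. If the bounds are arbitrary and $\mathbf y$ need not be feasible, then the maximum number of break points is $(1+o(1))(2n)^{r+1}/(r+1)!$ as $n\to\infty$.*

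Part (a) is the standard cell count. The chain of scaled blocks in (b) parallels the construction of zonotopes with large planar sections by Rörig, Witte and Ziegler [11], adapted here to a projected ray with a feasible origin. Both lower bounds compose sawtooth maps, as in [12]. For $r=1$, part (c) shows that feasibility of $\mathbf y$ saves an asymptotic factor of two in Theorem 1(a).

*Proof of (a).* Let $D(n,k)$ be the largest number of cells formed by $n$ pairs of parallel hyperplanes in $\mathbb R^k$. Inserting the last pair gives $D(n,k)\le D(n-1,k)+2D(n-1,k-1)$, so $D(n,k)\le\sum_{i\le k}2^i\binom ni$.

On a closed cell of the hyperplanes $\psi_i=l_i$ and $\psi_i=u_i$, the map $\mathbf X$ is affine. The solutions of $\mathbf A\mathbf X=\mathbf b$ in the cell form a polyhedron, which projects to a closed interval of $\alpha$ on which $\mathbf x$ is affine. At most $D(n,r+1)$ such intervals cover $[0,\infty)$, and (a) follows. □

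*Proof of (b).* Let $q=\lfloor n/(r+1)\rfloor$. The function $S(t)=\sum_{j=1}^q\min(j,t)$ is strictly increasing on $[0,q]$. The functions $\min(j,t)$ span the continuous piecewise affine functions on $[0,q]$ that have integer knots and vanish at $0$. We can therefore choose $\theta_j$ so that

$$Z(t)=\sum_{j=1}^q\theta_j\min(j,t)$$

equals $0$ at the even integers and $S(q)$ at the odd integers of $[0,q]$. Then $S^{-1}\circ Z$ maps each interval $(j-1,j)$, $1\le j\le q$, onto $(0,q)$.

Use variables $x_{kj}$ with $0\le k\le r$ and $1\le j\le q$. Any remaining variables receive zero columns and zero components of $\mathbf y$ and $\mathbf d$. Set $y_{kj}=\epsilon^{k+1}j$, $d_{0j}=-\epsilon$, and $d_{kj}=0$ for $k\ge1$. Define

$$(\mathbf A\mathbf x)_k=\sum_jx_{kj}-\epsilon\sum_j\theta_jx_{k-1,j}\quad(1\le k\le r),\qquad\mathbf b=\mathbf A\mathbf y.$$

Write $t_0=\alpha$, $\lambda_k=\epsilon^{k+1}t_k$, and $t_{r+1}=0$. Then $\psi_{kj}=\epsilon^{k+1}(j-t_k+\epsilon^2\theta_jt_{k+1})$. For bounded $\mathbf t$ and small $\epsilon>0$, no upper bound is reached, and $\mathbf A\mathbf X=\mathbf b$ becomes

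$$\sum_j\min(j,\,t_k-\epsilon^2\theta_jt_{k+1})=\sum_j\theta_j\min(j,\,t_{k-1}-\epsilon^2\theta_jt_k),\qquad1\le k\le r.\tag{13}$$

At $\epsilon=0$, this reads $S(t_k)=Z(t_{k-1})$. Given any $(j_0,\dots,j_r)\in\{1,\dots,q\}^{r+1}$, we obtain a solution with $t_k\in(j_k-1,j_k)$ by choosing $t_r,t_{r-1},\dots,t_0$ in turn.

Near this solution, and for small $\epsilon$, (13) is a linear system for $t_1,\dots,t_r$ whose coefficients are continuous in $\epsilon$ and $t_0$. At $\epsilon=0$, its matrix is triangular with diagonal entries $S'(t_k)>0$. The solution therefore persists for small $\epsilon$, on an open interval of values of $t_0$. On this interval, $x_{kj}=0$ exactly when $j<j_k$. Thus $q^{r+1}$ different state patterns occur on open intervals, which proves (b). □

*Proof of (c).* The upper bound follows from (a). For the lower bound, take $\mathbf b=\mathbf 0$. Since $\mathbf y$ is unrestricted, the $\psi_i$ can be arbitrary affine functions. Let $\Phi=\sum_i\Gamma_i(\psi_i)$, where $\Gamma_i'(t)=\operatorname{mid}(l_i,t,u_i)$. The equation $\mathbf A\mathbf X=\mathbf 0$ is then $\nabla_{\boldsymbol\lambda}\Phi=\mathbf 0$, and any solution shows that $\mathcal K$ is nonempty.

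Fix $B>r$ and choose affine functions $f_1,\dots,f_B$ on $\mathbb R^{r+1}$ in general position. For each set $J=\{j_0<\dots<j_r\}\subset\{1,\dots,B\}$, the functions $f_{j_k}$ are coordinates centered at a point with first coordinate $\alpha_J$, and

$$\alpha-\alpha_J=\sum_{k=0}^r\theta_kf_{j_k},\qquad\text{with all }\theta_k\ne0.$$

The $\alpha_J$ are distinct, and after a translation they are positive. Choose $\rho>0$ so that they differ by at least $2\rho$. Around the point of $J$, take a closed ball $\mathcal N_J$ of radius at most $\rho/2$ on which no $f_j$ with $j\notin J$ vanishes.

*Auxiliary variables.* Let $R$ be affine and let $M$ be large. Consider either of the following pairs of variables:

- $\psi_\pm=M(\alpha-\alpha_J)\pm R$, with bounds $[-M\rho,M\rho]$;
- $\psi_\pm=M(\alpha-\alpha_J\pm\rho)\pm R$, with bounds $[-\frac12,\frac12]$.

A pair contributes $(X_+-X_-)\nabla_{\boldsymbol\lambda}R$ to $\nabla_{\boldsymbol\lambda}\Phi$. On $\mathcal N_J$, the difference $X_+-X_-$ equals $2R$ for the first pair and $1$ for the second. On every other ball it is zero. Up to functions of $\alpha$ alone, we can thus add $R^2$ or $R$ to $\Phi$ on one ball without affecting the others.

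*Blocks.* For each $j\le B$, introduce $s$ variables with $\psi=f_j$ and bounds $[(2i-1)\epsilon^j,2i\epsilon^j]$, $1\le i\le s$. They contribute $\epsilon^{2j}\Theta(f_j/\epsilon^j)$ to $\Phi$, up to a constant, where

$$\Theta'(t)=\varphi(t)=\sum_{i=1}^s\operatorname{mid}(2i-1,t,2i).$$

For small $\epsilon$, the blocks $j\notin J$ contribute an affine function on $\mathcal N_J$. We cancel it with one auxiliary pair.

Put $\delta_k=\epsilon^{j_k}$ and $\eta_k=\theta_k/\theta_{k-1}$, and use the coordinates

$$\tau_k=(\theta_k\delta_k)^{-1}\sum_{i=k}^r\theta_if_{j_i},\qquad0\le k\le r.$$

Here $\tau_0$ depends only on $\alpha$. The quantities $t_k=f_{j_k}/\delta_k$ satisfy $t_r=\tau_r$ and $t_k=\tau_k-\eta_{k+1}(\delta_{k+1}/\delta_k)\tau_{k+1}$ for $k<r$. With $r$ further auxiliary pairs, we arrange that on $\mathcal N_J$, up to a function of $\alpha$,

$$\Phi=\sum_{k=0}^r\delta_k^2\Theta(t_k)+\sum_{k=1}^r\frac{|\eta_k|\delta_{k-1}\delta_k}{8s}\bigl(\tau_k+2s\operatorname{sgn}(\eta_k)\tau_{k-1}-e_k\bigr)^2,$$

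where the constants $e_k$ are chosen next.

The multiplier equations are $\partial\Phi/\partial\tau_k=0$ for $1\le k\le r$. Multiply the $k$th by $4s/(|\eta_k|\delta_{k-1}\delta_k)$ and let $\epsilon\to0$. Since $\delta_k/\delta_{k-1}\to0$, the limit is

$$\tau_k=e_k+2s\operatorname{sgn}(\eta_k)\bigl(2\varphi(\tau_{k-1})-\tau_{k-1}\bigr).$$

The function $2\varphi(t)-t$ has slopes $-1,1,-1,\dots$ on the successive unit intervals of $[0,2s]$. Choose $e_k$ so that the right side maps each of these open intervals onto $(0,2s)$.

As in (b), the limit system has a solution for each of the $(2s)^{r+1}$ choices of unit intervals, and it is locally linear, triangular, and nonsingular in $\tau_1,\dots,\tau_r$. For small $\epsilon$, these solutions persist on open intervals of $\alpha$, lie in $\mathcal N_J$, and give different states to the blocks in $J$. Hence there are at least $(2s)^{r+1}-1$ break points near each $\alpha_J$.

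In total, $Bs+(2r+2)\binom B{r+1}$ variables give at least $\binom B{r+1}\bigl((2s)^{r+1}-1\bigr)$ break points. For given $n$, take the largest admissible $s$ and add idle variables. As $n\to\infty$, the count is at least

$$(1-o(1))\binom B{r+1}\Bigl(\frac{2n}{B}\Bigr)^{r+1}.$$

Letting $B\to\infty$ proves (c). □
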